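\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algpseudocode,graphicx}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exploiting the Surrogate Gap When the Label Sees the Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Gaptron} has constant surrogate regret in online classification, provided that each label is chosen before the learner's coin is tossed. We ask what remains if the label may depend on the prediction. If the features are adaptive too, the regret for the hinge loss is of order $\sqrt T$. We show that for oblivious features the regret is instead governed by online vector balancing. Our linear time algorithm, \textsc{Balancetron}, has regret $O(D\sqrt{Kd}+D^2\sqrt{\ln(KT)})$ for the logistic loss with $K$ classes, and for the hinge and smooth hinge loss with two classes. Here $d$ is the dimension and $D\ge1$ bounds the norm of the comparator. With high probability the bound holds for all label sequences at once, so the random seed can be public. Lower bounds match it in high dimension, and show that the minimax regret for the binary hinge loss with $D=1$ is $\Theta(\sqrt{d+\ln T})$. For the multiclass hinge and smooth hinge loss a second algorithm has regret $O(DKd\ln^{3/2}T)$. In both proofs the surrogate gap pays for the influence of the labels on the vectors that have to be balanced.
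\end{abstract}

\section{Introduction}

An online classifier sees a feature vector $x_t\in\reals^d$, predicts one of $K$ classes, and is then told the label. Often the label is settled only after the prediction has been made. Drivers avoid a road that is predicted to be congested, and a fraudster waits until a transaction has been classified as harmless. We call such labels \emph{reactive}. Labels can also anticipate the prediction when the learner's random seed has leaked.

The usual goal is to make few more mistakes than the cumulative surrogate loss of the best linear predictor. The excess is called the surrogate regret, or simply the regret. Guarantees for deterministic algorithms hold for every label sequence, reactive or not, but for the hinge loss their regret grows like $\sqrt T$. \citet{hoeven2020} showed that the randomized algorithm \textsc{Gaptron} has constant regret. It randomizes near the decision boundary, where the surrogate loss is close to one, and so it is correct often enough to open a gap between the surrogate and its expected zero-one loss. A reactive label can contradict every prediction, and then this gap is gone. This suggests the following question.

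\begin{center}
\emph{Does the improvement over $\sqrt T$ require the learner's coin to be hidden from the label?}
\end{center}

We show that it does not. It suffices to hide the coin from the features. The price is a dependence on the dimension and a logarithmic dependence on $T$, and both are unavoidable. Table~\ref{tab} summarizes the results. They also give deterministic algorithms whenever the features, or only their distribution, are known.

Our algorithms use their randomness for a different purpose than \textsc{Gaptron}. When two labels are nearly tied they accept that the prediction will be wrong, and choose it so that no comparator can profit from the resulting labels. This is a vector balancing problem. Online vector balancing is only possible against an oblivious adversary, whereas here the labels determine the weights, and the weights determine which vectors must be balanced. The main step is to arrange that the labels can change the weights only through rounds with a surrogate gap, and that this gap exceeds the additional discrepancy they can cause.

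The constant regret of \textsc{Gaptron} has been extended to high probability bounds and feedback graphs \citep{hoeven2021} and to structured prediction \citep{sakaue2024}. These results need the label to be chosen before the prediction is drawn. For reactive labels the best previous bounds that we know of are those of deterministic algorithms. For the hinge loss this is the \textsc{Perceptron} \citep{fink2006}. The logarithmic bounds for the second-order \textsc{Perceptron} \citep{orabona2012} require curvature, and diverge as the loss approaches the hinge loss. For the logistic loss the regret can be logarithmic in $T$ \citep{foster2018,jezequel2021,agarwal2022}, but those bounds are linear in $d$ and the time per round is at least quadratic in $d$.

Online vector balancing goes back to \citet{spencer1977}. For oblivious inputs \citet{alweiss2021} obtained logarithmic discrepancy, \citet{kulkarni2024} obtained the optimal bound, and \citet{adenali2026} attained it in linear time. We use the last result as a black box.

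\begin{table}[t]
\caption{Regret with reactive labels, for $\|x_t\|\le1$, $\|U\|\le D$, $D\ge 1$, and constant confidence. The conditions for the lower bounds are in Theorem~\ref{th:lower}.}\label{tab}
\centering
\resizebox{\textwidth}{!}{\begin{tabular}{llll}
\hline
Algorithm & Loss & Regret & Time per round\\
\hline
\textsc{Perceptron} & hinge & $O(D^2+D\sqrt T)$ & $O(Kd)$\\
\citet{foster2018} & logistic & $O(Kd\ln(DT))$ & polynomial\\
\hline
\textsc{Balancetron} (Theorem~\ref{th:main}) & logistic; (smooth) hinge if $K=2$ & $O(D\sqrt{Kd}+D^2\sqrt{\ln(KT)})$ & $O(Kd)$\\
Algorithm~\ref{alg:hinge} (Theorem~\ref{th:hinge}) & (smooth) hinge & $O(DKd\ln^{3/2}T)$ & not analysed\\
\hline
Lower bound & all three & $\Omega(D\sqrt{Kd})$ & \\
Lower bound & hinge, $K=2$ & $\Omega(D\sqrt{\ln T})$ & \\
\hline
\end{tabular}}
\end{table}

\section{Preliminaries}

\paragraph{Notation.} We identify $K\times d$ matrices with vectors in $\reals^{Kd}$, with inner product $\inner{\cdot}{\cdot}$ and Euclidean norm $\|\cdot\|$. The standard basis vectors are $e_k$, and $v\otimes x=vx^\top$. We write $\mathcal W=\{U\in\reals^{K\times d}:\|U\|\le D\}$ and $(a)_+=\max\{a,0\}$.

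\subsection{Multiclass Classification with Reactive Labels}

Before the game the environment fixes $x_1,\dots,x_T\in\reals^d$ with $\|x_t\|\le1$. They are arbitrary and unknown to the learner. In round $t$ the learner receives $x_t$ and predicts $y_t'\in\{1,\dots,K\}$. The environment sees $y_t'$ and all randomness that the learner has drawn so far. It then chooses and reveals $y_t$. The regret after $t$ rounds is
\[
\regret_t(U)=\sum_{s=1}^t\big(\id[y_s'\ne y_s]-\ell(Ux_s,y_s)\big).
\]
The best comparator now depends on the learner's randomness, so we ask for bounds that hold for all $U$ and all $t\le T$ simultaneously.

For scores $u\in\reals^K$ let $m(u,y)=u_y-\max_{k\ne y}u_k$. We consider the three surrogates $\ell$ studied by \citet{hoeven2020}, in their standard forms. The logistic loss is $\log_2\sum_k e^{u_k-u_y}$. The hinge loss is $(1-m)_+$. The smooth hinge loss is $1-2m$ for $m\le0$ and $(1-m)_+^2$ for $m>0$. It is at least $(1-2m)_+$, so an upper bound for the hinge loss at $2U$ is an upper bound for the smooth hinge loss at $U$.

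\subsection{Online Vector Balancing}

A \emph{balancer} receives vectors $v_1,v_2,\dots$ in the unit ball of $\reals^n$ and answers each with a sign $\varepsilon_k$. The sign is a function of a random seed and of the vectors received so far. \citet[Theorem~1]{adenali2026} gives a balancer that takes $O(n)$ time per vector and has the following property. For every fixed input sequence, each prefix sum $S=\sum_{k\le p}\varepsilon_kv_k$ is a sum of three, possibly dependent, standard Gaussian vectors. By Gaussian concentration and H\"older's inequality, for all $\lambda\ge0$ and $\theta\in\reals^n$,
\begin{equation}\label{eq:balancer}
\Pr\big(\|S\|>3\sqrt n+3\sqrt{2\lambda}\big)\le3e^{-\lambda},
\qquad \E\, e^{\inner{\theta}{S}}\le e^{9\|\theta\|^2/2}.
\end{equation}

\section{\textsc{Balancetron}}\label{sec:alg}

A balancer is already hidden inside \textsc{Gaptron}. With labels $\pm1$, the hinge loss, and a small margin, \textsc{Gaptron} predicts $+1$ with probability $(1+\inner{w}{x_t})/2$. If the label contradicts the prediction, its gradient step subtracts a multiple of $y_t'x_t$ from $w$. Up to scaling, this is a step of the self-balancing walk of \citet{alweiss2021}. However, the same vector $w$ also has to learn, and so the labels can steer it. We will keep learning and balancing apart.

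Along with $y_t'$ our algorithms select a \emph{partner} label $z_t$, in one of two ways.
\begin{itemize}
\item To \emph{commit to $i$} means to set $y_t'=z_t=i$.
\item To \emph{balance $(i,j)$} means to pass $(e_j-e_i)\otimes x_t/\sqrt2$ to the balancer, and to set $(y_t',z_t)=(i,j)$ if the sign is $+1$ and $(y_t',z_t)=(j,i)$ otherwise.
\end{itemize}
Let $Z_t=\sum_{s\le t}(e_{z_s}-e_{y_s'})\otimes x_s$, which is $\sqrt2$ times the signed sum of the vectors passed so far. Then
\begin{equation}\label{eq:split}
\regret_t(U)=\underbrace{\inner{U}{Z_t}}_{\text{discrepancy}}+\sum_{s\le t}\underbrace{h_s(Ux_s)}_{\text{surrogate gap}},
\qquad h_s(u)=\id[y_s'\ne y_s]-\ell(u,y_s)-(u_{z_s}-u_{y_s'}).
\end{equation}

In this section $\ell$ is the auxiliary loss
\[
\psi(u,y)=\max\Big\{0,\ \max_{k}\,(1+u_k-u_y),\ \max_{k\ne l}\,\big(\tfrac32+\tfrac23(u_k+u_l-2u_y)\big)\Big\},
\]
where $k$ and $l$ range over the labels other than $y$. It resembles the adversarial loss of \citet{fathony2016}. For $K=2$ the last term is absent and $\psi$ is the hinge loss.

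If $y_t=z_t$ then $h_t\le0$ everywhere, and there is nothing to learn. If $y_t\ne z_t$ we bound $h_t(Ux_t)$ by the following affine function of $U$, in which $u=Ux_t$:
\begin{equation}\label{eq:f}
f_t(U)=\begin{cases}
u_{y_t}-u_{y_t'} & \text{if } z_t=y_t',\\
-1+2(u_{y_t'}-u_{z_t}) & \text{if } z_t\ne y_t' \text{ and } y_t=y_t',\\
-\frac12+\frac13(4u_{y_t}+u_{y_t'}-5u_{z_t}) & \text{if } z_t\ne y_t' \text{ and } y_t\ne y_t'.
\end{cases}
\end{equation}
We identify an affine function $f$ with the vector $(\nabla f,f(0))\in\reals^{Kd+1}$.

\begin{algorithm}[t]
\caption{\textsc{Balancetron}}\label{alg:main}
\begin{algorithmic}[1]
\Require Batch size $b$ and one balancer
\State Initialize $W=0$, $\xi=0\in\reals^{Kd+1}$, and an empty batch $B$
\For{$t=1,\dots,T$}
\State Let $i,j$ index the largest and second largest entry of $w=Wx_t$, breaking ties by index
\State If $w_i-w_j>1/3$ commit to $i$, otherwise balance $(i,j)$
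\State Predict $y_t'$ and obtain $y_t$. If $y_t\ne z_t$, append $f_t$ to $B$
\If{$B$ has $b$ elements}
\State Let $f^\star$ maximize $\inner{\xi}{f}$ over $f\in B$
\State Update $W\leftarrow W+\frac1{24}\nabla f^\star$ and $\xi\leftarrow\xi+\frac1b\sum_{f\in B}f-f^\star$, and empty $B$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\textsc{Balancetron} (Algorithm~\ref{alg:main}) waits for $b$ such functions and then takes a gradient step on just one of them. That function is chosen greedily to keep the error $\xi$ small, as in herding \citep{welling2009}. Only the sum of the batch and its current maximizer need to be stored, so a round takes $O(Kd)$ time.

Let $N_t$ be the number of updates in the first $t$ rounds. The next two lemmas, which are proved in Appendix~\ref{app:alg}, bound the two terms of \eqref{eq:split}.

\begin{lemma}\label{lem:gap}
Let $\ell=\psi$. For all signs returned by the balancer, all labels, all $t$, and all $U$, Algorithm~\ref{alg:main} satisfies
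\[
\sum_{s\le t}h_s(Ux_s)\le122\,b\,(1+\|U\|^2)-\frac{bN_t}{12}.
\]
\end{lemma}

\begin{lemma}\label{lem:disc}
Fix the features. With probability at least $1-\delta$ over the seed, for all label sequences and all $t\le T$, Algorithm~\ref{alg:main} satisfies
\[
\|Z_t\|\le6\Big(\sqrt{Kd}+\sqrt{\ln(1/\delta)}+\sqrt{3(N_t+1)\ln(KT)}\Big).
\]
\end{lemma}

Lemma~\ref{lem:disc} holds because an update is described by $O(\ln(KT))$ bits, however large $b$ is. A union bound over such descriptions is familiar from sample compression \citep{littlestone1986} and adversarially robust streaming \citep{beneliezer2020}. Here the number of updates can be as large as $T/b$, but the negative term in Lemma~\ref{lem:gap} pays for all of them.

\section{Mistake Bounds}\label{sec:upper}

\subsection{Logistic Loss and Binary Hinge Loss}\label{sec:logistic}

The logistic loss dominates a rescaling of $\psi$. Combining the two lemmas therefore gives our main result, whose proof is in Appendix~\ref{app:logistic}.

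\begin{theorem}\label{th:main}
Let $\ell$ be the logistic loss, or let $K=2$ and let $\ell$ be the hinge loss. Set $b=\lceil\sqrt{\ln(KT)}\,\rceil$ and fix any features. With probability at least $1-\delta$ over the seed, for all label sequences, all $t\le T$, and all $U\in\reals^{K\times d}$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{s\le t}\id[y_s'\ne y_s]\le\sum_{s\le t}\ell(Ux_s,y_s)+6\|U\|\Big(\sqrt{Kd}+\sqrt{\ln(1/\delta)}\Big)+446\,b\,(1+\|U\|^2).
\]
For the smooth hinge loss with $K=2$ the same holds with $2\|U\|$ in place of $\|U\|$.
\end{theorem}

The algorithm needs neither $\delta$ nor a bound on $\|U\|$. The labels may be chosen with knowledge of the whole seed and of all future features. Compared with the \textsc{Perceptron}, the dependence on the horizon drops from $\sqrt T$ to $\sqrt{\ln T}$. Compared with \citet{foster2018}, the factors $Kd$ and $\ln T$ are both replaced by their square roots and no longer multiply each other, while the dependence on $\|U\|$ is worse.

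\subsection{Multiclass Hinge Loss and Smooth Hinge Loss}\label{sec:hinge}

For $K\ge3$ the hinge loss does not dominate any rescaling of $\psi$. At $u=0$ it equals one for every label, so the environment can answer with a label outside the balanced pair without creating any gap.

We recover a gap by replacing the weight matrix with a log-concave distribution. Under such a distribution a concave function is at least its mean with probability at least $1/e$, as in the inequality of \citet{grunbaum1960}. At most two labels have the top score with probability above $1/3$. Since $1/3<1/e$, every other label has a negative expected margin. The following lemma turns this observation into a prediction rule. For a bounded random variable $X$ let
\[
F_r(X)=r\ln\E\,e^{X/r}\quad\text{for }r>0,\qquad F_0(X)=\operatorname{ess\,sup}X.
\]

\begin{lemma}\label{lem:logconcave}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\ell$ be the hinge loss, and let $u\in\reals^K$ have a log-concave density, with $|u_k-u_l|\le G$ almost surely for all $k,l$. Then one can either commit to a label or balance a pair so that, for each sign and each true label, the function $h$ in \eqref{eq:split} satisfies
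\[
F_r(h(u))\le-c_0r\qquad\text{for some } r\in[0,C_0G].
\]
\end{lemma}

We fix one such choice for each distribution of $u$. The gap $c_0r$ can be arbitrarily small, so Algorithm~\ref{alg:hinge} keeps its distribution frozen until enough gap has accumulated. The functions $h_t$ are concave, and hence the distribution stays log-concave. If $x_t=0$ the algorithm commits to label $1$ and sets $r_t=0$, which is valid because then $h_t(Ux_t)\le0$.

\begin{algorithm}[t]
\caption{Balanced exponential weights}\label{alg:hinge}
\begin{algorithmic}[1]
\Require Radius $D$ and temperature $\rho$
\State Let $\mu$ be uniform on $\mathcal W$, and start an epoch with a new balancer
\For{$t=1,\dots,T$}
\State Commit or balance as in Lemma~\ref{lem:logconcave}, for $u=Ux_t$ with $U\sim\mu$ and $G=2D$
\State Predict $y_t'$, obtain $y_t$, and let $r_t$ be the number given by Lemma~\ref{lem:logconcave}
\If{the sum of $r_s$ over the current epoch is at least $\rho/2$}
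\State Multiply $\mu$ by $\exp\big(\sum_{s\in\text{epoch}}h_s(Ux_s)/\rho\big)$ and normalize
\State Start a new epoch with a new balancer, whose seed is drawn now
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:hinge}
Let $\ell$ be the hinge loss, $K\ge2$, $T\ge3$, and $\rho=\max\{4C_0,34/c_0\}\,D\sqrt{\ln T}$. For any fixed features and any reactive environment, with probability at least $1-\delta$, for all $t\le T$ and $U\in\mathcal W$, Algorithm~\ref{alg:hinge} satisfies
\[
\sum_{s\le t}\id[y_s'\ne y_s]\le\sum_{s\le t}\ell(Ux_s,y_s)+O\Big(D\big(Kd\ln^{3/2}T+\ln(1/\delta)\big)\Big).
\]
The same holds for the smooth hinge loss if the algorithm is run with $2D$ in place of $D$.
\end{theorem}

The proofs are in Appendix~\ref{app:hinge}. Together with Theorem~\ref{th:main}, this shows that the regret is polylogarithmic in $T$ for all three losses and every $K$. Theorem~\ref{th:hinge} does need the seeds of future epochs to be unknown to the environment, and we make no claim about its running time.

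\subsection{Deterministic Algorithms}\label{sec:det}

For a deterministic learner it makes no difference whether the labels are reactive. Our results therefore also say when randomization can be removed in the ordinary setting.

Let $\sigma(n)$ be the least number such that every finite sequence in the unit ball of $\reals^n$ has a signing all of whose prefix sums have norm at most $\sigma(n)$. An orthonormal basis shows that $\sigma(n)\ge\sqrt n$. \citet{barany1981} proved $\sigma(n)\le2n$, and a recent preprint \citep{openai2026} gives $\sigma(n)=O(\sqrt n)$.

\begin{theorem}\label{th:det}
\begin{enumerate}
\item[(a)] For every distribution over feature sequences there is a fixed seed such that, with probability at least $1-\delta$ over the features, the bound of Theorem~\ref{th:main} holds for all label sequences.
\item[(b)] If the features are given in advance, some deterministic learner always satisfies the bound of Theorem~\ref{th:hinge} with $\delta=1/2$.
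\item[(c)] If the features are given in advance and $D\ge1$, then for the losses of Theorem~\ref{th:main} some deterministic learner has $\regret_t(U)=O\big(D^3\sigma((K-1)d)\big)$ for all $t$ and $U\in\mathcal W$. For the hinge loss with $K=2$ and $D=1$, no bound smaller than $\sigma(d)$ holds for all horizons.
\end{enumerate}
\end{theorem}

Thus in the last case the optimal regret equals the prefix discrepancy constant $\sigma(d)$ up to an absolute factor. The proof is in Appendix~\ref{app:det}.

\section{Lower Bounds}\label{sec:lower}

The first two parts of the next theorem concern our setting. The last two show that we cannot dispense with oblivious features or with full information. Write $\regret_t=\max_{U\in\mathcal W}\regret_t(U)$.

\begin{theorem}\label{th:lower}
Against every learner, an environment with reactive labels can achieve the following.
\begin{enumerate}
\item[(a)] Let $K\le d$ and $D\le\sqrt{Kd}$. With fixed features, $\regret_t\ge D\sqrt{Kd}/144$ at a fixed time $t\le Kd$. This holds for the hinge and smooth hinge loss, and for the logistic loss if $K=2$ or $D\ge4\sqrt K\ln(Kd)$.
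\item[(b)] Let $K=2$ and $4\le4D^2\le\min\{d,\log_2T\}$. With fixed features and the hinge loss, $\max_{t\le T}\regret_t\ge\frac14D\sqrt{\log_2T}$ with probability at least $1/2$.
\item[(c)] Let $K=2$ and $4\le4D^2\le\min\{d,T\}$. If $x_t$ may depend on earlier predictions, then $\regret_T\ge D\sqrt{T/2}$ for the hinge loss.
\item[(d)] Let $K\ge3$ and $D\ge1$. If the learner only observes $\id[y_t'\ne y_t]$, then $\E\,\regret_T\ge T/3$ for the hinge loss, even if all features are equal.
\end{enumerate}
\end{theorem}

By (a), for $T\ge Kd$ and constant $\delta$, Theorem~\ref{th:main} is optimal up to a constant factor whenever (a) applies and $1\le D\le\sqrt{Kd/\ln(KT)}$. Part (a) also rules out a dimension-free guarantee like that of \textsc{Gaptron}. By (a) and (b), for the binary hinge loss with $D=1$, $d\ge4$, and $T\ge4d$, the minimax value of $\E\max_{t\le T}\regret_t$ is $\Theta(\sqrt{d+\ln T})$. The constructions for (b) and (c) adapt those of \citet{kulkarni2024} and \citet{spencer1977}. The proof is in Appendix~\ref{app:lower}.

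\section{Conclusion}

The surrogate gap can still be exploited when labels react to predictions, provided that the features do not. The regret that remains is a vector balancing term, which \textsc{Balancetron} controls in linear time.

Two gaps remain in our bounds. For the hinge loss with $K\ge3$ the dependence on the dimension lies between $\sqrt{Kd}$ and $Kd$, and we have no linear time algorithm. For the binary hinge loss we do not know whether $\sqrt{\ln T}$ has to be multiplied by $D^2$ or only by $D$.

\appendix

\section{Details of Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We first consider one round and drop the index. Suppose that $y=z$. If the algorithm committed, then $h=-\psi\le0$. If it balanced, then $\psi(u,z)\ge1+u_{y'}-u_z$, and again $h\le0$.

Now suppose that $y\ne z$, and let $w=Wx$ for the current matrix $W$. We claim that
\begin{equation}\label{eq:oneround}
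h(Ux)\le f(U)\ \text{ for all }U,\qquad f(W)\le-\tfrac13,\qquad\|\nabla f\|^2\le8.
\end{equation}
We check the three cases of \eqref{eq:f} in order.
\begin{itemize}
\item The bound $\psi(u,y)\ge1+u_{y'}-u_y$ gives $h\le f$. The algorithm committed, so $f(W)=w_y-w_{y'}<-1/3$. Also $\|\nabla f\|^2\le2$.
\item The prediction is correct, and $\psi(u,y')\ge1+u_z-u_{y'}$ gives $h\le f$. The algorithm balanced, so $|w_{y'}-w_z|\le1/3$ and $f(W)\le-1+2/3$. Also $\|\nabla f\|^2\le8$.
\item The bound $\psi(u,y)\ge\frac32+\frac23(u_{y'}+u_z-2u_y)$ gives $h\le f$. The label $y$ is not among the top two, so $w_y\le w_z$ and $f(W)\le-\frac12+\frac13(w_{y'}-w_z)\le-\frac7{18}$. Also $\|\nabla f\|^2\le42/9$.
\end{itemize}
This proves \eqref{eq:oneround}. Since $f(0)\in[-1,0]$, we also have $\|f\|\le3$ and $f(U)\le3\|U\|$.

Write $N=N_t$ and $A=1+\|U\|^2$. Let $\bar f_k$ be the average of the $k$-th batch, $f_k^\star$ the selected function, and $W_k$ the matrix in use during that batch. From $W_{k+1}=W_k+\nabla f_k^\star/24$ we get
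\[
f_k^\star(U)=f_k^\star(W_k)+12\big(\|W_k-U\|^2-\|W_{k+1}-U\|^2\big)+\tfrac1{48}\|\nabla f_k^\star\|^2.
\]
By \eqref{eq:oneround} and $W_1=0$, this gives $\sum_{k\le N}f_k^\star(U)\le12\|U\|^2-N/6$.

At the $k$-th update $\inner{\xi}{\bar f_k-f_k^\star}\le0$ and $\|\bar f_k-f_k^\star\|\le6$, so $\|\xi\|^2$ grows by at most $36$. After $N$ updates, therefore,
\[
\sum_{k\le N}\big(\bar f_k(U)-f_k^\star(U)\big)=\inner{\xi}{(U,1)}\le6\sqrt{NA}\le\frac N{12}+108A.
\]
The unfinished batch contributes at most $3b\|U\|\le2bA$. Adding up,
\[
\sum_{s\le t}h_s(Ux_s)\le b\sum_{k\le N}\bar f_k(U)+2bA\le122\,bA-\frac{bN}{12}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
The \emph{record} of an update consists of the round in which it is made, the round $s$ with $f^\star=f_s$, and the labels $(y_s',z_s,y_s)$. There are at most $T^2K^3\le(KT)^3$ possible records. Since the features are fixed, a record determines when $W$ changes and by how much.

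Consider any list of $N$ possible records. It determines a matrix $W$ for each of the $T$ rounds, namely the result of making these updates and no others. The matrix determines whether the round is balanced, and which vector is then passed to the balancer. So the list determines an input sequence of at most $T$ vectors, and this sequence does not depend on the seed.

Run the balancer with the same seed on each of these input sequences. Apply \eqref{eq:balancer} to each nonempty prefix, with $\lambda_N=\ln(1/\delta)+3(N+1)\ln(KT)$ for lists of length $N$. The probability that one of these bounds fails is at most
\[
\sum_{N=0}^T(KT)^{3N}\cdot T\cdot3e^{-\lambda_N}=\frac{3T(T+1)}{(KT)^3}\,\delta\le\delta.
\]
Fix a seed for which none fails, and take any label sequence and any $t$. The vectors passed in the first $t$ rounds are a prefix of the input sequence determined by the $N_t$ records of those rounds. The balancer is online, so $Z_t/\sqrt2$ is the signed sum of that prefix. Hence $\|Z_t\|\le3\sqrt{2Kd}+6\sqrt{\lambda_{N_t}}$, which implies the claim.
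\end{proof}

\section{Details of Section~\ref{sec:upper}}

\subsection{Details of Section~\ref{sec:logistic}}\label{app:logistic}

\begin{proof}[Proof of Theorem~\ref{th:main}]
First let $\ell=\psi$, which includes the binary hinge loss. By the AM--GM inequality and $\ln(KT)\le b^2$,
\[
6\|U\|\sqrt{3(N_t+1)\ln(KT)}\le\frac{b(N_t+1)}{12}+324\,b\|U\|^2.
\]
Insert Lemmas~\ref{lem:gap} and~\ref{lem:disc} into \eqref{eq:split}, using $\inner{U}{Z_t}\le\|U\|\|Z_t\|$ and the last display. The terms in $N_t$ cancel and the stated bound follows.

For the logistic loss, the AM--GM inequality gives, for every set $P$ of labels that contains $y$,
\[
\log_2\sum_ke^{u_k-u_y}\ge\log_2|P|+\frac1{|P|\ln2}\sum_{k\in P}(u_k-u_y).
\]
Taking $|P|=1,2,3$ and using $\log_23\ge3/2$, we see that the logistic loss at $u$ is at least $\psi(u/(2\ln2),y)$. Now apply the bound for $\psi$ to $U/(2\ln2)$, whose norm is at most $\|U\|$. For the binary smooth hinge loss, apply it to $2U$.
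\end{proof}

\subsection{Details of Section~\ref{sec:hinge}}\label{app:hinge}

The functional $F_r$ is monotone in its argument. By H\"older's inequality, for all $r,r'\ge0$,
\begin{equation}\label{eq:holder}
F_{r+r'}(X+X')\le F_r(X)+F_{r'}(X').
\end{equation}
Taking $X'=0$ shows that $F_r(X)$ is nonincreasing in $r$.

We use standard facts about log-concavity \citep[Section~5]{lovasz2007}. Marginals of log-concave functions are log-concave. A real log-concave variable $Y$ with standard deviation $v$ has density at most $1/v$, so
\begin{equation}\label{eq:anti}
\Pr(Y\ge0)\ge\tfrac13\quad\text{implies}\quad\Pr(Y\ge v/12)\ge\tfrac14.
\end{equation}
Finally, $(Y-\E Y)/v$ has exponential tails with absolute constants. Hence there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:subexp}
F_r(Y)\le\E Y+C_1v^2/r\qquad\text{for all }r\ge C_1v.
\end{equation}

Let $u$ be as in Lemma~\ref{lem:logconcave}. Call a label $y$ \emph{heavy} if $\Pr(m(u,y)\ge0)>1/3$, and \emph{light} otherwise. Ties between scores have probability zero, so at most two labels are heavy.

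\begin{lemma}\label{lem:light}
Let $y$ be light and $X=m(u,y)$. If $a\ge0$ and $\Pr(X\le-a)\ge1/4$, then $F_r(X)\le-r/500$ for some $r\in[a,20G]$. The hypothesis always holds for $a=0$.
\end{lemma}

\begin{proof}
The variable $X$ has no atoms and $|X|\le G$. The set $\{(u,s):m(u,y)\ge s\}$ is convex, so $\phi(s)=-\ln\Pr(X\ge s)$ is convex. Since $y$ is light, there is an $s_0\in(-G,0]$ with $\phi(s_0)=\ln3$, and $\phi$ is finite near $s_0$. As $\phi(-G)=0$, a subgradient of $\phi$ at $s_0$ has the form $1/\tau$ with $0<\tau\le G$. Therefore
\begin{equation}\label{eq:tail}
\Pr(X\ge s)\le\tfrac13e^{-(s-s_0)/\tau}\le\tfrac13e^{-s/\tau}\qquad\text{for all }s\in\reals.
\end{equation}
In other words, $X$ is stochastically dominated by $\tau(V-\ln3)$, where $V$ is a standard exponential variable. It follows that
\[
F_{10\tau}(X)\le\tau\big(10\ln\tfrac{10}9-\ln3\big)\le-\tau/25.
\]
If $a\le20\tau$, then $r=20\tau$ works. If $a>20\tau$, take $r=a\le G$. By \eqref{eq:tail},
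\[
\E(e^{X/a}-1)_+=\int_0^\infty\frac{e^{s/a}}a\Pr(X\ge s)\,ds\le\frac{\tau}{3(a-\tau)}\le\frac1{57}.
\]
So $\E e^{X/a}\le1+\frac1{57}-\frac14(1-e^{-1})<e^{-1/500}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logconcave}]
When $h\le0$ we can take $r=0$. Suppose that we commit to $i$. Then $h\le0$ if $y=i$, and $h(u)\le m(u,y)$ otherwise, so Lemma~\ref{lem:light} with $a=0$ handles every light $y$. This settles the case of at most one heavy label, by committing to that label if it exists.

Suppose then that $i$ and $j$ are heavy. Let $v\in(0,G]$ be the standard deviation of $u_j-u_i$, and order the two labels so that $\E(u_j-u_i)\le0$. Set $\epsilon=1/48000$.

\emph{Case 1: $\E(u_j-u_i)\le-\epsilon v$.} Commit to $i$. Only $y=j$ remains to be checked, and then $h(u)\le u_j-u_i$. For $r=2C_1v/\epsilon$, inequality \eqref{eq:subexp} gives $F_r(h)\le-\epsilon v/2=-\epsilon^2r/(4C_1)$.

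\emph{Case 2: $|\E(u_j-u_i)|<\epsilon v$.} Balance $(i,j)$, and let $\Delta=u_z-u_{y'}=\pm(u_j-u_i)$. If $y=z$, then $h(u)\le m(u,z)-\Delta\le0$. For every other $y$ we claim that there is a random variable $X$ with
\begin{equation}\label{eq:claim}
h(u)\le X-\Delta\quad\text{and}\quad F_{r_1}(X)\le-r_1/500\quad\text{for some }r_1\in[v/24,20G].
\end{equation}

If $y=y'$, take $X=-\ell(u,y')\le-(1+\Delta)_+$. Since $z$ is heavy, \eqref{eq:anti} gives $\Pr(\Delta\ge v/12)\ge1/4$. For $r_1=v/12$ we obtain $\E e^{X/r_1}\le1-\frac14(1-e^{-1})$, which proves \eqref{eq:claim}.

If $y\notin\{i,j\}$, take $X=m(u,y)$. By the triangle inequality there is a $k\in\{i,j\}$ such that $u_k-u_y$ has standard deviation at least $v/2$. Since $k$ is heavy, \eqref{eq:anti} gives $\Pr(u_k-u_y\ge v/24)\ge1/4$. Moreover $X\le u_y-u_k$ and $y$ is light. So Lemma~\ref{lem:light} with $a=v/24$ proves \eqref{eq:claim}.

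Let $r_2=C_1v/\epsilon$. By \eqref{eq:subexp}, $F_{r_2}(-\Delta)\le2\epsilon v\le48\epsilon r_1=r_1/1000$. By \eqref{eq:holder} and \eqref{eq:claim}, the number $r=r_1+r_2$ satisfies $F_r(h)\le-r_1/1000$, and $r\le(1+24C_1/\epsilon)r_1$.

In every case $r\le C_0G$ and $F_r(h)\le-c_0r$ for suitable absolute constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hinge}]
Let $n=Kd$, and let $N_t$ be the number of epochs completed in the first $t$ rounds. For $x_t\ne0$ the map $U\mapsto Ux_t$ is onto $\reals^K$, so $Ux_t$ has a log-concave density and Lemma~\ref{lem:logconcave} applies. We bound the two terms of \eqref{eq:split}.

\emph{The surrogate gap.} Let $\mu_k$ be the distribution used in epoch $k$. Let $H_k(U)$ and $q_k$ be the sums of $h_s(Ux_s)$ and of $r_s$ over the rounds $s\le t$ of that epoch. Each $r_s$ is at most $2C_0D\le\rho/2$, so $q_k\le\rho$. For the realized functions $h_s$ and $U\sim\mu_k$, Lemma~\ref{lem:logconcave} and \eqref{eq:holder} give
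\[
F_\rho(H_k)\le F_{q_k}(H_k)\le-c_0q_k.
\]
A completed epoch has $q_k\ge\rho/2$. The normalizing constants of the updates multiply, so $H=\sum_kH_k$ satisfies
\[
\rho\ln\E_{U'\sim\mu_1}e^{H(U')/\rho}=\sum_k\rho\ln\E_{U'\sim\mu_k}e^{H_k(U')/\rho}\le-c_0\rho N_t/2.
\]
For $U\in\mathcal W$, the set $(1-\frac1T)U+\frac1T\mathcal W$ has $\mu_1$-measure $T^{-n}$, and its points are within $2D/T$ of $U$. The function $H$ is $3T$-Lipschitz, so it is at least $H(U)-6D$ on this set. We conclude that
\begin{equation}\label{eq:ew}
\sum_{s\le t}h_s(Ux_s)\le\rho n\ln T+6D-c_0\rho N_t/2.
\end{equation}

\emph{The discrepancy.} Let $\mathcal F_k$ contain the history up to the start of epoch $k$, including the whole seeds of all earlier epochs. Consider the vectors that would be passed to the $k$-th balancer if epoch $k$ lasted until round $T$. They are determined by $\mu_k$, the starting round, and the fixed features. Hence they are $\mathcal F_k$-measurable, while the $k$-th seed is independent of $\mathcal F_k$.

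Fix $\theta$ with $\|\theta\|^2=\ln T$. Let $Y_k$ be the maximum of $\inner{\theta}{S}$ over the signed prefix sums $S$ of that sequence, including the empty sum. Put $Y_k=0$ if epoch $k$ never starts. Then $Y_k$ is $\mathcal F_{k+1}$-measurable, and by \eqref{eq:balancer} and $T\ge3$,
\[
\E[e^{Y_k}\mid\mathcal F_k]\le(T+1)T^{9/2}\le T^6.
\]
Thus $T^{-6N}\exp(\sum_{k\le N}Y_k)$ is a nonnegative supermartingale in $N$. Wherever the environment ends the epochs, we have $\inner{\theta}{Z_t}/\sqrt2\le\sum_{k\le N_t+1}Y_k$. By Ville's maximal inequality, with probability at least $1-5^{-n}\delta$,
\[
\inner{\theta}{Z_t}/\sqrt2\le6(N_t+1)\ln T+n\ln5+\ln(1/\delta)\qquad\text{for all }t\le T.
\]
Let $\theta/\sqrt{\ln T}$ range over a $\frac12$-net of the unit sphere of size at most $5^n$. The norm of a vector is at most twice its largest inner product with a point of the net. So, with probability at least $1-\delta$, for all $t\le T$,
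\begin{equation}\label{eq:epochs}
\|Z_t\|\le17(N_t+1)\sqrt{\ln T}+5n+3\ln(1/\delta).
\end{equation}

Add $D$ times \eqref{eq:epochs} to \eqref{eq:ew}. Since $c_0\rho/2\ge17D\sqrt{\ln T}$, the coefficient of $N_t$ is not positive. What remains is $O(D(n\ln^{3/2}T+\ln(1/\delta)))$.
\end{proof}

\subsection{Details of Section~\ref{sec:det}}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Part (a) follows from Theorem~\ref{th:main} and Fubini's theorem.

For (b), once the features are given we have a finite game of perfect information, which the learner wins if the bound holds for all $t$ and $U$. If the learner had no deterministic winning strategy, the environment would have a strategy that wins against every sequence of predictions. This contradicts Theorem~\ref{th:hinge}.

For (c), let $\sigma=\sigma((K-1)d)$. All vectors $(e_j-e_i)\otimes x$ lie in one subspace of dimension $(K-1)d$. Run Algorithm~\ref{alg:main} with $b=\lceil17D\sigma\rceil$ and the following signs. At the start and after each update, list the vectors that would be balanced if $W$ never changed again, and use a signing of this list whose prefix sums have norm at most $\sigma$. Then $\|Z_t\|\le\sqrt2\,\sigma(N_t+1)$. Since $b/12\ge\sqrt2D\sigma$, Lemma~\ref{lem:gap} and \eqref{eq:split} give
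\[
\regret_t(U)\le122\,b\,(1+D^2)+\sqrt2D\sigma=O(D^3\sigma)
\]
for $\ell=\psi$. The other losses follow by rescaling, as in Theorem~\ref{th:main}.

For the converse, code the labels as $\pm1$ and let every label contradict the prediction. Let $U$ have rows $w/2$ and $-w/2$, so that $\|U\|^2=\|w\|^2/2$. For the hinge loss,
\begin{equation}\label{eq:linear}
\regret_t(U)=\Big\langle w,\sum_{s\le t}y_sx_s\Big\rangle\qquad\text{provided that }|\inner{w}{x_s}|\le1\text{ for all }s\le t.
\end{equation}
Maximizing over unit vectors $w$ shows that a regret bound for all $t$ also bounds all prefix sums of the signing $(y_s)$. As the features are arbitrary, the bound is at least $\sigma(d)$.
\end{proof}

\section{Details of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In all four constructions every prediction is a mistake.

(a) Let $P=\lfloor K/2\rfloor$. There is one round for each pair $(p,l)$ with $1\le p\le P$ and $P<l\le d$, so the number of rounds $t$ lies in $[Kd/6,Kd]$. In round $(p,l)$ the feature vector is $(e_p+e_l)/\sqrt2$, and the label $y_{p,l}$ is an element of $\{2p-1,2p\}$ that differs from the prediction.

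Let $\alpha=D/(3\sqrt{Kd})\le1/3$ and $\beta\ge0$. Define $U$ by $U_{2p-1,p}=U_{2p,p}=\sqrt2\beta$ and $U_{y_{p,l},l}=\sqrt2\alpha$, with all other entries zero. Then
\[
\|U\|^2=4P\beta^2+2t\alpha^2\le2K\beta^2+2D^2/9.
\]
In each round the true label has score $\alpha+\beta$, the other label of its pair has score $\beta$, and all remaining scores are at most $\alpha$.

For the hinge and smooth hinge loss take $\beta=\alpha$. Then $U\in\mathcal W$, the margin is $\alpha$, and the loss is at most $1-\alpha$.

The logistic loss is at most $\log_2(1+e^{-\alpha}+(K-2)e^{-\beta})$. Take $\beta=0$ if $K=2$, and $\beta=\ln(4K/\alpha)$ otherwise. Since $e^{-\alpha}\le1-\alpha/2$, the loss is at most $\log_2(2-\alpha/4)\le1-\alpha/8$. For $K\ge3$ the assumption $D\ge4\sqrt K\ln(Kd)$ gives $4K/\alpha\le3K\sqrt d\le(Kd)^2$. Hence $\beta\le D/(2\sqrt K)$ and $U\in\mathcal W$.

In all cases $\regret_t\ge t\alpha/8\ge D\sqrt{Kd}/144$.

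\medskip
For (b) and (c), let $M=\lfloor2D^2\rfloor\ge D^2$ and fix $M$ mutually orthogonal planes in $\reals^d$. Each feature vector will lie in one of them. Let $S_t^p$ be the component of $\sum_{s\le t}y_sx_s$ in plane $p$. Applying \eqref{eq:linear} to vectors $w$ with a unit component in each plane gives
\begin{equation}\label{eq:planes}
\regret_t\ge\sum_{p=1}^M\|S_t^p\|.
\end{equation}

(b) Let $k=\lfloor\log_2T/(2M)\rfloor\ge1$, so that $\frac14\log_2T\le Mk\le\frac12\log_2T$. Divide the rounds into blocks of length $Mk$, with $k$ rounds per plane in each block. Since $T\ge16$, there are at least $\sqrt T$ complete blocks.

Before the game, draw independent uniform signs $g_1,\dots,g_T$. Let $x_t$ be a unit vector in its plane that is orthogonal to $\sum g_sx_s$, where the sum is over the earlier rounds of the same block. The features up to round $t$ do not depend on $g_t$, so $y_t=g_t$ with conditional probability $1/2$. Given the past, a whole block therefore agrees with $g$ with probability $2^{-Mk}\ge T^{-1/2}$. Some block does so with probability at least $1-1/e$.

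During that block each $S^p$ changes by a vector of norm $\sqrt k$. By \eqref{eq:planes} and the triangle inequality, the regret at the start or at the end of the block is at least $M\sqrt k/2\ge\frac14D\sqrt{\log_2T}$. By averaging, some fixed choice of $g$ achieves this with probability at least $1/2$.

(c) Spend $\lfloor T/M\rfloor$ rounds in each plane $p$, each time with a unit vector orthogonal to the current $S^p$. Use $x_t=0$ in the remaining rounds. By \eqref{eq:planes}, $\regret_T\ge M\sqrt{\lfloor T/M\rfloor}\ge D\sqrt{T/2}$.

(d) Let $x_t=e_1$ in every round. The learner is always told that it was wrong, so the distribution of its predictions does not depend on which labels are used. Some label $k$ is predicted at most $T/K$ times in expectation. Let $y_t=k$ unless $y_t'=k$, and use any other label in that case. The comparator $e_k\otimes e_1$ has hinge loss $0$ when $y_t=k$ and $2$ otherwise. So $\E\,\regret_T\ge T-2T/K\ge T/3$.
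\end{proof}

\end{document}
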